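\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hs}[1]{\lVert #1\rVert_{L_2}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spec}{spec}

\begin{document}
\title{Convergence of Generalised Rank-Constrained Approximations of Hilbert--Schmidt Operators as the Rank Grows}
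\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For bounded operators $B,C$ and a Hilbert--Schmidt operator $M$, Carere and Lie (arXiv:2408.05104) found an explicit solution $\hat X_r$ of the problem
\begin{align*}
\min\{\hs{M-B\tilde XC}:\ \dim\ran\tilde X\leq r\}.
\end{align*}
We ask whether $\hat X_r$ converges, as $r\to\infty$, to the solution $X$ of the problem without rank constraint, when the latter exists. We show that this holds for every Hilbert--Schmidt $X$ if and only if $B$ or $C$ has closed range. Otherwise, for generic $X$, the norms of the $\hat X_r$ exceed any prescribed rate of growth along a subsequence. We determine exactly which source conditions restore convergence. We then consider Gaussian operators $X=(s_iw_{ij}t_j)$ and diagonal $B,C$, where all sequences are nonincreasing. With $\rho_r^2=r\sum_{i>r}s_i^2\sum_{j>r}t_j^2$, convergence in probability holds for all such $B,C$ if and only if $\rho_r\to0$. Almost sure convergence holds for all such $B,C$ if and only if $\sum_r\rho_r<\infty$ over the real field, and if and only if $\sum_r\rho_r^2<\infty$ over the complex field. The main tool is a tail bound for weighted truncated pseudo-inverses of Gaussian matrices that depends neither on the weights nor on the dimensions.
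\end{abstract}

\section{Introduction}
\label{sec:intro}
This work concerns the dependence on $r$ of the solutions of the generalised rank-constrained approximation problem
\begin{align}
\label{eqn:problem}
\min\{\hs{M-B\tilde XC}:\ \dim\ran\tilde X\leq r\}.
\end{align}
Here $M$ is a Hilbert--Schmidt operator, and the `weights' $B$ and $C$ are bounded operators between separable Hilbert spaces. The matrix case is due to Sondermann \cite{sondermann} and to Friedland and Torokhti \cite{friedland}. Carere and Lie \cite[Theorem 3.2]{carere} proved that whenever the operator problem has a solution, it has one of the form
\begin{align}
\label{eqn:solution}
\hat X_r=B^\dagger(P_{\overline{\ran B}}MP_{\ker C^\perp})_rC^\dagger,
\end{align}
where $(\cdot)_r$ is a truncated singular value decomposition (SVD) and $\dagger$ denotes the Moore--Penrose inverse. They also showed that $\hat X_r$ can be unbounded, and that a solution need not exist.

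We consider the favourable situation in which the problem without rank constraint has a Hilbert--Schmidt solution, and write $X$ for the one of least norm. Then $\hat X_r$ exists and is bounded for each $r$, and $B\hat X_rC\to BXC$. In regression and in inverse problems, however, the object of interest is $X$ itself. This leads to the following question.
\begin{center}
\emph{Does $\hat X_r$ converge to $X$ as $r\to\infty$?}
\end{center}
If $B=I$, then $\hat X_r$ is obtained from $X$ by an orthogonal projection, and the answer is yes. In general, \eqref{eqn:solution} applies two unbounded operators to a truncation that was chosen without regard to them, and the answer turns out to depend delicately on $X$.

\subsection{Contributions of this work}
For deterministic $X$ we prove the following.
\begin{itemize}
\item Convergence holds for all $X$ if and only if $B$ or $C$ has closed range. In all other cases, for generic $X$, a subsequence of $(\hat X_r)_r$ grows faster than any prescribed rate.
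\item Theorem~\ref{thm:source} characterises the source conditions $X=\varphi(B)Z\psi(C)$ that guarantee convergence. For $X=B^\mu ZC^\nu$ and the usual spectra of ill-posed problems, the criterion is $\mu\nu\geq1$, see Corollary~\ref{cor:source}.
\end{itemize}
Our main results show that random operators need far less smoothness, and identify how much.
\begin{itemize}
\item For a Gaussian matrix $W$ with arbitrary mean and entries of variance one, the Frobenius norm of $C((BWC)_r)^\dagger B$ exceeds $\lambda\sqrt r$ with probability $O(\lambda^{-1})$ over $\R$ and $O(\lambda^{-2})$ over $\C$. The constants are absolute, see Theorem~\ref{thm:tail} and Corollary~\ref{cor:matrices}.
\item For Gaussian operators whose covariance is aligned with the weights, Theorem~\ref{thm:main} gives a bound on $X-\hat X_r$ that does not involve the weights. It yields one criterion for convergence in probability and another for almost sure convergence.
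\item Both criteria are also necessary when the weights decay rapidly, as those of the heat equation do. The criterion for almost sure convergence differs between real and complex Hilbert spaces.
\end{itemize}
For instance, suppose that the kernel of $X$ is a Brownian sheet and that $B$ and $C$ are heat operators. Then $\hat X_r\to X$ in probability, and yet the sequence $(\hat X_r)_r$ is almost surely unbounded.

\subsection{Related literature}
The problem \eqref{eqn:problem} is analysed for fixed $r$ in \cite{sondermann,friedland,carere}. The residual is computed in \cite[Section 3.3]{carere}, and \cite[Section 6]{carere} compares the existence condition with that of the unconstrained regression problem of \cite{mollenhauer}. We are not aware of a study of the limit of the solutions themselves.

The closest deterministic work concerns the SVD of a function of two variables, computed in $L^2$ and measured in a stronger norm. Singular functions inherit regularity \cite{uschmajew}, and additional smoothness yields uniform error bounds by interpolation \cite{hackbusch}. Ali and Nouy \cite[Section 4]{ali} treat the error in $H^1$, and Singler \cite{singler} gives related identities for the proper orthogonal decomposition. These arguments apply an unbounded operator in one variable at a time. The sufficiency half of Theorem~\ref{thm:source} uses the same idea. The necessity half shows that the condition obtained in this way cannot be weakened when both variables are involved at once.

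For $B=C=I$ and a square matrix of order $r$, Theorem~\ref{thm:tail} reduces, up to constants, to the bounds on the inverse of a Gaussian matrix of Edelman \cite{edelman} and of Sankar, Spielman and Teng \cite[Theorem 3.3]{sst}. We take from \cite{sst} the device of testing against a random vector. Their bound for a fixed vector uses the distance from one row to the span of the others, which does not describe a truncated SVD. We replace it by a comparison of two independent copies of a row. The resulting estimate controls a logarithmic gradient, as does an inequality of Kane \cite{kane} for polynomials in Gaussian variables.

The link between graded matrices and Schur complements is classical \cite{stewart}. For rapidly decaying weights, $\hat X_r$ is accordingly close to a skeleton approximation \cite{goreinov}, that is, to Gaussian elimination without pivoting. Elimination on finite Gaussian matrices is analysed in \cite{yeung,sst} and, with partial pivoting, in \cite{urschel}. Lemma~\ref{lemma:subspaces} is in the spirit of the analysis of randomised range finders, see \cite{hmt} and the recent sharp results of \cite{epperly}. In those works the approximation is built from selected rows and columns or from an independent sketch. Here it is built from the singular vectors of an arbitrarily weighted copy of the same random operator.

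\subsection{Notation}
The scalar field is $\F\in\{\R,\C\}$, and $d\coloneqq\dim_\R\F\in\{1,2\}$. We write $\norm{\cdot}$ for the operator norm, $\hs{\cdot}$ for the norm of the space $L_2$ of Hilbert--Schmidt operators, $\sigma_1\geq\sigma_2\geq\dots$ for singular values, and $u\otimes v$ for the map $h\mapsto\langle h,v\rangle u$. To a truncated SVD $(M)_r=\sum_{i\leq r}\sigma_iu_i\otimes v_i$, from which terms with $\sigma_i=0$ are omitted, we associate
\begin{align*}
P_r\coloneqq\sum_{i\leq r}u_i\otimes u_i,\qquad Q_r\coloneqq\sum_{i\leq r}v_i\otimes v_i,\qquad N_r\coloneqq((M)_r)^\dagger=\sum_{i\leq r}\sigma_i^{-1}v_i\otimes u_i.
\end{align*}
Thus $MN_r=P_r$, $N_rM=Q_r$ and $MN_rM=(M)_r$. When $M$ is random, we fix any measurable choice of $M\mapsto(M)_r$, see e.g.\ \cite{franco}.

A bounded sequence $a$ is identified with the diagonal operator on $\ell^2$ that it defines, and $\norm{a}_2$ is its $\ell^2$ norm. The projector onto the first $k$ coordinates is $E_k$, and $E_k^\perp\coloneqq I-E_k$ and $a_{>k}\coloneqq E_k^\perp a$. Complex Gaussian variables are circular about their mean. A `standard Gaussian array' $W=(w_{ij})_{i,j\geq1}$ has independent centred Gaussian entries with $\Ex\abs{w_{ij}}^2=1$, and $W_{[k]}$ is its leading $k\times k$ block. The letter $K$ denotes absolute constants, whose value may increase from line to line.

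\subsection{Outline}
Section~\ref{sec:matrices} exhibits the cause of divergence in a small example. Section~\ref{sec:deterministic} treats deterministic operators. In Section~\ref{sec:gaussian} we state the result for Gaussian operators and prove the upper bounds, and in Section~\ref{sec:divergence} we prove the lower bounds. Section~\ref{sec:applications} contains applications. Standard Gaussian estimates are collected in Appendix~\ref{sec:appendix}.

\section{Large solutions for matrices}
\label{sec:matrices}
A rank constraint can make the solution much larger than the unconstrained one, even when the singular values of $M$ are well separated.

\begin{example}
\label{ex:golden}
Let $0<\eta<1$ and
\begin{align*}
B=C=\begin{pmatrix}1&0\\0&\eta\end{pmatrix},\qquad X=\begin{pmatrix}\eta&1\\1&0\end{pmatrix},\qquad J\coloneqq\begin{pmatrix}1&1\\1&0\end{pmatrix}.
\end{align*}
Then $M\coloneqq BXC=\eta J$. The singular values of $J$ are $\tau\coloneqq(1+\sqrt5)/2$ and $\tau^{-1}$, and
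\begin{align*}
(J)_1=\frac1{\sqrt5}\begin{pmatrix}\tau^2&\tau\\\tau&1\end{pmatrix},\qquad \hat X_1=\frac1{\sqrt5}\begin{pmatrix}\eta\tau^2&\tau\\\tau&\eta^{-1}\end{pmatrix}.
\end{align*}
As $\eta\to0$, the matrix $X$ stays bounded and $\hat X_1$ does not.
\end{example}

The example has an informal explanation that guides the rest of the paper. If the first $r$ rows and columns carry most of the weight, then $\hat X_r$ has to reproduce them approximately. A matrix of rank $r$ is determined by these rows and columns, its lower right block being $X_{21}X_{11}^{-1}X_{12}$. This block is large when $X_{11}$ is nearly singular. In infinite dimensions, a nearly singular block can be planted by an arbitrarily small perturbation. For a Gaussian block, on the other hand, the inverse has norm of order $\sqrt r$, with a tail of order $\lambda^{-d}$. We shall prove that no choice of weights does worse than this, up to constants.

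\section{Convergence for Hilbert--Schmidt operators on separable Hilbert spaces}
\label{sec:deterministic}

\subsection{Problem formulation}
Suppose that $\tilde X\mapsto\hs{M-B\tilde XC}$ has a minimiser in $L_2$, and let $X$ be the minimiser of least norm. The normal equation $B^*(M-BXC)C^*=0$ gives $P_{\overline{\ran B}}MP_{\ker C^\perp}=BXC$. Both $X$ and $\hat X_r$ vanish on $\ran C^\perp$ and map into $\ker B^\perp$. By the polar decomposition and the unitary invariance of the SVD, we may replace $B$ by $(B^*B)^{1/2}$ on $\ker B^\perp$ and $C$ by $(CC^*)^{1/2}$ on $\overline{\ran C}$. The following setting therefore involves no loss of generality.

\begin{setting}
\label{setting:deterministic}
Let $B$ and $C$ be bounded, positive, self-adjoint and injective operators on nonzero separable Hilbert spaces $\mathcal H$ and $\mathcal K$ respectively. Let $X\in L_2(\mathcal K,\mathcal H)$ and $M\coloneqq BXC$.
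\end{setting}

Since $(M)_r=MN_rM=B(XCN_rBX)C$, the operator \eqref{eqn:solution} is well defined and bounded. We identify it with its continuous extension, which satisfies
\begin{align}
\label{eqn:identities}
\hat X_r=XCN_rBX,\qquad B\hat X_r=P_rBX,\qquad \hat X_rC=XCQ_r.
\end{align}

\subsection{A necessary and sufficient source condition}

\begin{theorem}
\label{thm:source}
Assume Setting~\ref{setting:deterministic}. Let $\varphi,\psi:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and put
\begin{align*}
\Gamma\coloneqq\sup\left\{\min\left(\frac{\varphi(x)}{y},\frac{\psi(y)}{x}\right):\ x\in\spec B\setminus\{0\},\ y\in\spec C\setminus\{0\}\right\}.
\end{align*}
Let $X=\varphi(B)Z\psi(C)$ with $Z\in L_2(\mathcal K,\mathcal H)$. The following hold for every choice of truncated SVDs.
\begin{enumerate}
\item If $\Gamma<\infty$, then $\hs{X-\hat X_r}\to0$ for every $Z$.
\item If $\Gamma=\infty$ and $(\omega_r)_r$ is any positive sequence, then $\limsup_r\norm{\hat X_r}/\omega_r=\infty$ for all $Z$ in a dense $G_\delta$ subset of $L_2(\mathcal K,\mathcal H)$.
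\end{enumerate}
\end{theorem}

\begin{proof}
Write $B_1\coloneqq B\varphi(B)$ and $C_1\coloneqq C\psi(C)$. These operators are injective, and $M=B_1ZC_1$.

(i)\quad Let $R\coloneqq X-\hat X_r$. By \eqref{eqn:identities}, $RC=\varphi(B)Z_1$ and $BR=Z_2\psi(C)$, where
\begin{align*}
Z_1\coloneqq ZC_1(I-Q_r),\qquad Z_2\coloneqq(I-P_r)B_1Z.
\end{align*}
Left multiplication by $B$ and right multiplication by $C$ are commuting, injective, self-adjoint operators on $L_2(\mathcal K,\mathcal H)$. Let $\pi$ be their joint spectral measure at $R$. It has mass $\hs{R}^2$ and is carried by the pairs $(x,y)$ that occur in the definition of $\Gamma$. Hence
\begin{align*}
\hs{Z_1}^2+\hs{Z_2}^2=\int\left(\frac{y^2}{\varphi(x)^2}+\frac{x^2}{\psi(y)^2}\right)\mathrm d\pi(x,y)\geq\Gamma^{-2}\hs{R}^2.
\end{align*}
As $r\to\infty$, $I-Q_r$ converges strongly to the projector onto $\ker M=\ker ZC_1$. Since $ZC_1$ is Hilbert--Schmidt, $\hs{Z_1}\to0$. The same argument applied to the adjoints gives $\hs{Z_2}\to0$.

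(ii)\quad For $L\in\N$, let $\mathcal O_L$ be the set of $Z$ such that, for some $r$, both $\sigma_r(M)>\sigma_{r+1}(M)$ and $\norm{\hat X_r}>L\omega_r$. Near an operator $M$ with such a gap we have $N_r=f(M^*M)M^*$ for a fixed continuous function $f$. Thus $\mathcal O_L$ is open by \eqref{eqn:identities}. By Baire's theorem it suffices to show that $\mathcal O_L$ is dense.

Choose nonzero $x_k\in\spec B$ and $y_k\in\spec C$ with $\min(\varphi(x_k)/y_k,\psi(y_k)/x_k)\to\infty$. As $\varphi$ and $\psi$ are bounded on the spectra, $x_k\to0$ and $y_k\to0$. Let $Z_0$ have finite rank $r_0$ and satisfy $Z_0=1_{[\delta,\infty)}(B)Z_01_{[\delta,\infty)}(C)$ for some $\delta>0$. Such operators are dense, because $B$ and $C$ are injective. For some $\delta'\in(0,\delta)$ there are unit vectors $e$ and $f$ in the spectral subspaces of $B$ and $C$ for $[\delta',\delta)$. For large $k$, choose unit vectors $e_k$ and $f_k$ in the spectral subspaces for short intervals in $(0,\delta')$ around $x_k$ and $y_k$, so that
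\begin{align*}
\norm{Be_k}\leq2x_k,\quad\norm{Cf_k}\leq2y_k,\quad\norm{B_1^{-1}e_k}\leq\frac2{x_k\varphi(x_k)},\quad\norm{C_1^{-1}f_k}\leq\frac2{y_k\psi(y_k)}.
\end{align*}
For $\theta>0$ put $\eta_k\coloneqq\theta\min(x_k\varphi(x_k),y_k\psi(y_k))$ and
\begin{align*}
Z^{(k)}\coloneqq Z_0+\eta_k\left(B_1^{-1}e\otimes C_1^{-1}f+B_1^{-1}e\otimes C_1^{-1}f_k+B_1^{-1}e_k\otimes C_1^{-1}f\right).
\end{align*}
Then $\hs{Z^{(k)}-Z_0}\leq K_0\theta$, where $K_0$ depends on neither $k$ nor $\theta$.

The operator $M=B_1Z^{(k)}C_1$ is the orthogonal direct sum of $B_1Z_0C_1$, which has rank $r_0$, and of the block $\eta_kJ$ of Example~\ref{ex:golden}, written in the bases $(f,f_k)$ and $(e,e_k)$. Let $r\coloneqq r_0+1$. Since $\eta_k\to0$, for large $k$ we have $\sigma_r(M)=\eta_k\tau>\sigma_{r+1}(M)$, and $(M)_r$ is obtained by replacing $J$ with $(J)_1$. Therefore
\begin{align*}
\eta_k/\sqrt5=\langle(M)_rf_k,e_k\rangle=\langle\hat X_rCf_k,Be_k\rangle\leq4x_ky_k\norm{\hat X_r}.
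\end{align*}
Now $\eta_k/(x_ky_k)\to\infty$ while $r$ is fixed, so $Z^{(k)}\in\mathcal O_L$ for large $k$. As $\theta$ was arbitrary, $Z_0$ lies in the closure of $\mathcal O_L$.
\end{proof}

\begin{corollary}
\label{cor:source}
Assume Setting~\ref{setting:deterministic}.
\begin{enumerate}
\item We have $\hat X_r\to X$ in $L_2$ for every $X$ if and only if $B$ or $C$ has closed range.
\item Let $\mu,\nu\geq0$. If $\mu\nu\geq1$, then $\hat X_r\to X$ in $L_2$ for every $X=B^\mu ZC^\nu$ with $Z\in L_2$. The converse holds if $\ran B$ is not closed and $\spec C$ contains a sequence $\gamma_j\downarrow0$ with $\log\gamma_{j+1}/\log\gamma_j\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\varphi=\psi=1$, $\Gamma$ is finite exactly when one of the two spectra does not accumulate at $0$. This gives (i). For (ii), we have $\min(x^\mu/y,y^\nu/x)^{1+\nu}\leq(x^\mu/y)^\nu(y^\nu/x)=x^{\mu\nu-1}$, which is bounded if $\mu\nu\geq1$. If $\mu\nu<1$, pick $p>\mu$ with $p\nu<1$. Let $x\to0$ in $\spec B$, and choose $y\in\spec C$ with $\log y/\log x\to p$. Then $x^\mu/y$ and $y^\nu/x$ both tend to infinity.
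\end{proof}

\section{Convergence for Gaussian operators}
\label{sec:gaussian}
For rapidly decaying weights, the condition $\mu\nu\geq1$ is very restrictive. We now show that for random operators a polynomial decay of the entries is enough, however fast the weights decay. We state the result in Section~\ref{subsec:result}, prove the underlying tail bound in Section~\ref{subsec:tail}, and derive the error bound in Section~\ref{subsec:error}.

\subsection{Formulation and main result}
\label{subsec:result}

\begin{setting}
\label{setting:gaussian}
Let $s,t,\beta,\gamma$ be positive nonincreasing sequences with $s,t\in\ell^2$, and let $W$ be a standard Gaussian array. In Setting~\ref{setting:deterministic}, take $\mathcal H=\mathcal K=\ell^2$, $B=\beta$, $C=\gamma$ and $X=sWt=(s_iw_{ij}t_j)_{i,j}$. With $b\coloneqq\beta s$ and $c\coloneqq\gamma t$ we then have $M=bWc$. For $r\geq0$ define
\begin{align*}
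\varepsilon_r\coloneqq\norm{s_{>r}}_2\norm{t_{>r}}_2,\qquad\rho_r\coloneqq\sqrt r\,\varepsilon_r.
\end{align*}
We call the weights `steep' if $\beta_{r+1}/\beta_r$ and $\gamma_{r+1}/\gamma_r$ are $O(r^{-p})$ for every $p$.
\end{setting}

The number $\varepsilon_r$ is the root mean square error made by keeping only the first $r$ rows and the first $r$ columns of $X$, which gives an operator of rank at most $2r$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $K$ such that the following hold in Setting~\ref{setting:gaussian}.
\begin{enumerate}
\item For all $r\in\N$ and $\lambda>0$,
\begin{align*}
\Prob\left(\hs{X-\hat X_r}>\lambda\sqrt r\,\varepsilon_{\lfloor r/K\rfloor}\right)\leq K\lambda^{-d}+Ke^{-r/K}.
\end{align*}
\item If $\rho_r\to0$, then $\hs{X-\hat X_r}\to0$ in probability. If $\sum_r\rho_r^d<\infty$, then $\hs{X-\hat X_r}\to0$ almost surely.
\item If the weights are steep, then both conditions in (ii) are necessary. More precisely,
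\begin{align*}
\liminf_{r\to\infty}\Prob\left(\hs{X-\hat X_r}\geq\rho_r/K\right)\geq1/K,
\end{align*}
and if $\sum_r\rho_r^d=\infty$, then $\limsup_r\hs{\hat X_r}=\infty$ almost surely.
\item If $i^pb_i$ is bounded above and away from zero for some $p>1/2$, then $\hs{X-\hat X_r}=O(\varepsilon_{\lfloor r/K\rfloor})$ almost surely, for all $\gamma$ and $t$.
\end{enumerate}
\end{theorem}

\begin{remark}[Power laws]
\label{rmk:power}
Let $s_i=t_i=i^{-\alpha}$ with $\alpha>1/2$, so that $\rho_r$ is of order $r^{3/2-2\alpha}$. Convergence in probability holds for all weights in Setting~\ref{setting:gaussian} if and only if $\alpha>3/4$. Almost sure convergence holds for all these weights if and only if $\alpha>5/4$ when $\F=\R$, and if and only if $\alpha>1$ when $\F=\C$. If $\beta$ and $\gamma$ are themselves negative powers, then (iv) gives almost sure convergence for every $\alpha>1/2$, although divergence is generic by Theorem~\ref{thm:source}.
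\end{remark}

\subsection{A tail bound independent of the weights}
\label{subsec:tail}
By \eqref{eqn:identities}, the entries of $\hat X_r$ are those of $sW(cN_rb)Wt$. The middle factor takes the place of the inverted block in Section~\ref{sec:matrices}. We bound it under weaker assumptions than those of Setting~\ref{setting:gaussian}.

\begin{theorem}
\label{thm:tail}
Let $b,c\in\ell^2$ be nonnegative and nonincreasing with $b_r,c_r>0$. Let $W$ be the sum of a standard Gaussian array and a deterministic array with bounded entries. Put $M\coloneqq bWc$ and $G\coloneqq cN_rb$. Then
\begin{align*}
\Prob\left(\hs{G}>\lambda\sqrt r\right)\leq K\lambda^{-d}\qquad\text{for all }\lambda>0.
\end{align*}
\end{theorem}

The proof rests on the following estimate for a single vector.

\begin{lemma}
\label{lemma:vector}
Under the assumptions of Theorem~\ref{thm:tail}, let $p\in\ran E_r$ be a unit vector. Then $\Prob(\norm{Gp}>\lambda)\leq2\lambda^{-d}$.
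\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:vector}]
Write $W=W_0+p\xi$, where $\xi\coloneqq p^*W$ and $W_0\coloneqq(I-pp^*)W$. The row $\xi$ has independent Gaussian entries of variance one and is independent of $W_0$. Let $\xi'$ be an independent copy of $\xi$, let $W'\coloneqq W_0+p\xi'$, and mark the objects built from $W'$ with a prime. Given $W_0$, the arrays $W$ and $W'$ are independent and identically distributed.

Let $\Phi\coloneqq\sigma_1(M)\cdots\sigma_r(M)$. This is almost surely positive, since $W_{[r]}$ is almost surely invertible. Write $(M)_r=U\Sigma V^*$ with isometries $U,V:\F^r\to\ell^2$ and $\Sigma$ positive diagonal. The singular values of $U^*M'V$ do not exceed those of $M'$, so $\abs{\det U^*M'V}\leq\Phi'$. Since $M'-M=bp(\xi'-\xi)c$ has rank at most one,
\begin{align*}
\det U^*M'V=\det\Sigma\cdot\left(1+(\xi'-\xi)cV\Sigma^{-1}U^*bp\right)=\Phi D,\qquad D\coloneqq1+(\xi'-\xi)Gp.
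\end{align*}
Thus $\abs{D}\leq\Phi'/\Phi$. Exchanging the two copies gives $\abs{D'}\leq\Phi/\Phi'$ for $D'\coloneqq1+(\xi-\xi')G'p$. Consequently,
\begin{align}
\label{eqn:one_of_two}
\min(\abs{D},\abs{D'})\leq1.
\end{align}
Given $W$, the variable $D$ is Gaussian with variance $\norm{Gp}^2$. Bounding its density by its maximum yields $\Prob(\abs{D}\leq1\mid W)\leq\norm{Gp}^{-d}$. Let $q\coloneqq\Prob(\norm{Gp}>\lambda\mid W_0)$. By conditional independence, \eqref{eqn:one_of_two} and symmetry,
\begin{align*}
q^2=\Prob\left(\norm{Gp}>\lambda,\ \norm{G'p}>\lambda\mid W_0\right)\leq2\,\Prob\left(\norm{Gp}>\lambda,\ \abs{D}\leq1\mid W_0\right)\leq2q\lambda^{-d}.
\end{align*}
Hence $q\leq2\lambda^{-d}$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $g$ be a standard Gaussian vector in $\ran E_r$, independent of $W$. We apply Lemma~\ref{lemma:pz} conditionally on $W$, and then Lemma~\ref{lemma:vector} conditionally on $g$:
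\begin{align*}
\tfrac3{16}\Prob\left(\hs{GE_r}>\lambda\sqrt r\right)\leq\Prob\left(\norm{Gg}>\lambda\sqrt r/2\right)\leq2\left(\frac2{\lambda\sqrt r}\right)^d\Ex\norm{g}^d\leq8\lambda^{-d}.
\end{align*}
Passing to adjoints gives the same bound for $\hs{E_rG}$. Taking $b=c=E_r$ gives it for $\hs{W_{[r]}^{-1}}$. Finally, $\sigma_i(M)\geq\sigma_i(E_rME_r)\geq b_rc_r\sigma_i(W_{[r]})$ for $i\leq r$, so that
\begin{align*}
\hs{E_r^\perp GE_r^\perp}\leq b_rc_r\hs{N_r}\leq\hs{W_{[r]}^{-1}}.
\end{align*}
The claim follows from $\hs{G}\leq\hs{GE_r}+\hs{E_rG}+\hs{E_r^\perp GE_r^\perp}$.
\end{proof}

For matrices we obtain a smoothed bound on the solution of \cite{sondermann,friedland}, in which the weights are arbitrary.

\begin{corollary}
\label{cor:matrices}
Let $B\in\F^{m\times p}$ and $C\in\F^{q\times n}$ have rank at least $r$. Let $X=\bar X+\theta W$, where $\bar X\in\F^{p\times q}$, $\theta>0$ and $W$ is a standard Gaussian matrix. With probability at least $1-K\lambda^{-d}$,
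\begin{align*}
\hs{C((BXC)_r)^\dagger B}\leq\lambda\sqrt r/\theta\qquad\text{and}\qquad\hs{B^\dagger(BXC)_rC^\dagger}\leq\lambda\sqrt r\,\norm{X}^2/\theta.
\end{align*}
\end{corollary}

\begin{proof}
By scaling and by the unitary invariance of $W$, we may assume that $\theta=1$ and that $B$ and $C$ are diagonal with nonnegative nonincreasing entries. After padding with zeros, Theorem~\ref{thm:tail} bounds $G=C((BXC)_r)^\dagger B$. The second matrix equals $B^\dagger B\,XGX\,CC^\dagger$.
\end{proof}

For a square standard Gaussian matrix, $\norm{X}^2$ and $\hs{X}$ are of the same order. The ratio $\hs{\hat X_r}/\hs{X}$, which is unbounded in Example~\ref{ex:golden}, is then $O(\sqrt r)$ in probability for all weights.

\subsection{Error bound}
\label{subsec:error}
We return to Setting~\ref{setting:gaussian}. For a nonnegative nonincreasing $a\in\ell^2$ and $l\in\N$, define the clipped sequence and its norm by
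\begin{align*}
a^{[l]}\coloneqq(\min(a_i,a_l))_i,\qquad[a]_l\coloneqq\norm{a^{[l]}}_2=\left(la_l^2+\norm{a_{>l}}_2^2\right)^{1/2}.
\end{align*}
Then $[a]_l$ is nonincreasing in $l$, and
\begin{align}
\label{eqn:clip}
a_l\leq[a]_l/\sqrt l,\qquad\norm{a_{>l}}_2\leq[a]_l,\qquad[a]_{2l}\leq\sqrt2\,\norm{a_{>l}}_2.
\end{align}
We use the Gaussian estimates \eqref{eqn:G1}--\eqref{eqn:G3} of Lemma~\ref{lemma:gauss}, with the absolute constant $\kappa$ given there. Fix $r\geq8\kappa$ and put
\begin{align*}
n\coloneqq\lfloor r/(4\kappa)\rfloor,\qquad m\coloneqq\kappa^2r,\qquad P\coloneqq P_r,\qquad N\coloneqq N_r,\qquad G\coloneqq cNb.
\end{align*}
Note that $m\leq Kn$. We say that a statement holds `with high probability' if it fails with probability at most $Ke^{-n}$.

\begin{lemma}
\label{lemma:subspaces}
With high probability, $\hs{(I-P)b}\leq K\norm{b_{>n}}_2$ and $\norm{Nb}\leq K/[c]_m$.
\end{lemma}

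\begin{proof}
Let $l\in\{2n,\kappa r\}$, and put $\tilde c\coloneqq c^{[\kappa l]}$ and $\eta_l\coloneqq b_l[c]_{\kappa l}+[b]_lc_{\kappa l}$. By \eqref{eqn:G1} and \eqref{eqn:G3}, with high probability,
\begin{align}
\label{eqn:two_events}
\norm{b_{>l}W\tilde c}\leq K\eta_l,\qquad\sigma_l(E_lW\tilde c)\geq[c]_{\kappa l}/2.
\end{align}
For every bounded operator $A$ we have $AbE_lW\tilde c=AM(c^{-1}\tilde c)-Ab_{>l}W\tilde c$, where $c^{-1}\tilde c$ is a contraction. By \eqref{eqn:two_events}, the left-hand side has norm at least $\norm{AbE_l}[c]_{\kappa l}/2$. Also $\norm{AbE_l^\perp}\leq b_l\norm{A}$. Hence, simultaneously for all $A$,
\begin{align}
\label{eqn:comparison}
\norm{Ab}\,[c]_{\kappa l}\leq K\left(\norm{AM}+\eta_l\norm{A}\right).
\end{align}

First take $l=2n$ and $A=I-P$. The operator $M-E_l^\perp ME_{\kappa l}^\perp$ has rank at most $l+\kappa l\leq r$. Thus $\norm{AM}=\sigma_{r+1}(M)\leq\norm{b_{>l}Wc_{>\kappa l}}\leq K\eta_l$. By \eqref{eqn:comparison} and \eqref{eqn:clip},
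\begin{align*}
\norm{(I-P)b}\leq K\eta_l/[c]_{\kappa l}\leq K[b]_{2n}/\sqrt n\leq K\norm{b_{>n}}_2/\sqrt n.
\end{align*}
The first claim follows, since $\hs{(I-P)b}\leq\sqrt n\,\norm{(I-P)b}+\norm{b_{>n}}_2$.

Next take $l=\kappa r$ and $A=N$, so that $\norm{AM}=1$ and $\norm{A}=1/\sigma_r(M)$. By \eqref{eqn:G3}, with high probability $\sigma_r(M)\geq b_r\sigma_r(E_rWc^{[\kappa r]})\geq b_r[c]_{\kappa r}/2$, and likewise $\sigma_r(M)\geq[b]_{\kappa r}c_r/2$. Therefore $\eta_l\leq4\sigma_r(M)$, and \eqref{eqn:comparison} gives the second claim.
\end{proof}

\begin{proposition}
\label{prop:error}
With high probability, $\hs{X-\hat X_r}\leq K[s]_n[t]_n\left(1+\hs{G}\right)$.
\end{proposition}

\begin{proof}
All estimates below hold with high probability. Put $R\coloneqq X-\hat X_r$ and $\Delta\coloneqq s-XCNb$, so that $B\Delta=(I-P)b$. We first show that
\begin{align}
\label{eqn:delta}
\hs{\Delta}\leq K[s]_n\left(1+\hs{G}\right).
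\end{align}
By Lemma~\ref{lemma:subspaces} and the monotonicity of $\beta$, we have $\hs{E_n\Delta}\leq K\norm{b_{>n}}_2/\beta_n\leq K\norm{s_{>n}}_2$. For the remaining rows, $XC=sWc$ gives
\begin{align*}
E_n^\perp\Delta=s_{>n}-(s_{>n}WE_m)G-(s_{>n}Wc_{>m})Nb.
\end{align*}
Here $\norm{s_{>n}WE_m}\leq K(s_n\sqrt m+[s]_n)\leq K[s]_n$ by \eqref{eqn:G1}, and $\hs{s_{>n}Wc_{>m}}\leq K[s]_n[c]_m$ by \eqref{eqn:G2}. Together with $\norm{Nb}\leq K/[c]_m$, this proves \eqref{eqn:delta}.

Let $k_j\coloneqq2^jn$ for $j\geq0$, and $F_j\coloneqq E_{k_j}-E_{k_{j-1}}$ for $j\geq1$. Every entry of $R$ belongs to $E_nRE_n$, to some $E_{k_j}RF_j$, or to some $F_jRE_{k_j}$. We treat these blocks in turn. Since $M-E_n^\perp ME_n^\perp$ has rank at most $2n\leq r$,
\begin{align*}
\beta_n\gamma_n\hs{E_nRE_n}\leq\hs{BRC}=\hs{M-(M)_r}\leq\hs{E_n^\perp ME_n^\perp}\leq\beta_n\gamma_n\hs{E_n^\perp XE_n^\perp},
\end{align*}
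and $\hs{E_n^\perp XE_n^\perp}\leq K[s]_n[t]_n$ by \eqref{eqn:G2}.

By \eqref{eqn:identities}, $BR=(I-P)BX=B\Delta E_kWt+(I-P)BE_k^\perp X$ for every $k$. Thus
\begin{align*}
E_kR=E_k\Delta E_kWt+\left(E_kB^{-1}(I-P)BE_k^\perp\right)E_k^\perp X.
\end{align*}
The operator in parentheses has norm at most $\beta_{k+1}/\beta_k\leq1$. By \eqref{eqn:G1}, we have $\norm{W_{[k_j]}}\leq K\sqrt{k_j}$ for all $j$, outside an event of probability at most $\sum_jKe^{-k_j}\leq Ke^{-n}$. Consequently,
\begin{align*}
\hs{E_{k_j}RF_j}\leq K\hs{\Delta}\sqrt{k_j}\,t_{k_{j-1}}+\hs{E_n^\perp XF_j}.
\end{align*}
Since $t$ is nonincreasing, $\sum_{j\geq1}k_jt_{k_{j-1}}^2\leq2nt_n^2+4\norm{t_{>n}}_2^2\leq4[t]_n^2$. Therefore
\begin{align*}
\sum_{j\geq1}\hs{E_{k_j}RF_j}^2\leq K\hs{\Delta}^2[t]_n^2+2\hs{E_n^\perp XE_n^\perp}^2,
\end{align*}
which is of the required size by \eqref{eqn:delta}. For the blocks $F_jRE_{k_j}$ we apply the same argument to $X^*=tW^*s$ with the weights exchanged. This replaces $R$ and $G$ by their adjoints.
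\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i), (ii) and (iv)]
By \eqref{eqn:clip}, $[s]_n[t]_n\leq2\varepsilon_{\lfloor r/(8\kappa)\rfloor}$. Thus (i) follows from Proposition~\ref{prop:error} and Theorem~\ref{thm:tail} when $r$ and $\lambda$ exceed absolute constants. In the other cases it is trivial for large $K$. If $\rho_r$ tends to zero or has summable $d$-th powers, then so does $\sqrt r\,\varepsilon_{\lfloor r/K\rfloor}$. Hence (ii) follows from (i) and the Borel--Cantelli lemma.

For (iv) we bound $G$ differently. Let $k\coloneqq\kappa m$. From $P=MN$ we obtain
\begin{align*}
(E_kWE_m)G=E_k-E_kb^{-1}(I-P)b-(E_kWc_{>m})Nb.
\end{align*}
With high probability, $\sigma_m(E_kWE_m)\geq\sqrt k/2$ by \eqref{eqn:G3} for $W^*$, and $\hs{E_kWc_{>m}}\leq K\sqrt k\,[c]_m$ by \eqref{eqn:G2}. Lemma~\ref{lemma:subspaces} then gives
\begin{align*}
\hs{E_mG}\leq K\left(1+\frac{\norm{b_{>n}}_2}{\sqrt k\,b_k}\right),\qquad\hs{E_m^\perp G}\leq\norm{c_{>m}}_2\norm{Nb}\leq K.
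\end{align*}
Under the hypothesis of (iv), these bounds are uniform in $r$, because $k\leq Kn$. We conclude by Proposition~\ref{prop:error} and the Borel--Cantelli lemma.
\end{proof}

\section{Divergence for steep weights}
\label{sec:divergence}
In this section we prove Theorem~\ref{thm:main}(iii). We write operators and arrays in $2\times2$ block form with respect to $\ran E_r\oplus\ran E_r^\perp$, so that $W_{11}=W_{[r]}$. The two diagonal blocks of a sequence $a$ are denoted by $a_-$ and $a_+$. The first lemma makes the explanation in Section~\ref{sec:matrices} precise.

\begin{lemma}
\label{lemma:skeleton}
Assume Setting~\ref{setting:gaussian} with steep weights, and let $Y_r\coloneqq s_+W_{21}W_{11}^{-1}W_{12}t_+$. Then $\hs{(\hat X_r)_{22}-Y_r}=o(\varepsilon_r)$ almost surely.
\end{lemma}

\begin{proof}
Let $\delta_r\coloneqq\max(\norm{b_+}_2/b_r,\norm{c_+}_2/c_r)$. For large $r$ we have $\norm{b_+}_2/b_r\leq\norm{\beta_+}_2/\beta_r\leq2\beta_{r+1}/\beta_r$, and similarly for $c$. Hence $\delta_r=O(r^{-p})$ for every $p$. Write $x_r\prec y_r$ if, for some $p$, almost surely $x_r=O(r^py_r)$. By Theorem~\ref{thm:tail}, Markov's inequality and the Borel--Cantelli lemma, for $a\in\{s,b\}$ and $a'\in\{t,c\}$,
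\begin{align}
\label{eqn:tame}
\begin{aligned}
\hs{W_{11}^{-1}}&\prec1,&\hs{a_+W_{21}}&\prec\norm{a_+}_2,\\
\hs{W_{12}a'_+}&\prec\norm{a'_+}_2,\qquad&\hs{a_+W_{22}a'_+}&\prec\norm{a_+}_2\norm{a'_+}_2.
\end{aligned}
\end{align}
Let $S$ be the operator whose only nonzero block is $S_{22}\coloneqq X_{22}-Y_r$, and put $H\coloneqq W_{11}^{-1}W_{12}t_+$. Then
\begin{align}
\label{eqn:columns}
XE_r^\perp=XE_rt_-^{-1}H+S,
\end{align}
so $X-S$ has rank at most $r$. With $R\coloneqq X-\hat X_r$, the optimality of $\hat X_r$ and \eqref{eqn:tame} give
\begin{align*}
\hs{BRC}\leq\hs{BSC}\prec\delta_r^2b_rc_r.
\end{align*}
Applying $(I-P_r)B$ to \eqref{eqn:columns} and using \eqref{eqn:identities}, we find $BRE_r^\perp=(BRC)E_rc_-^{-1}H+(I-P_r)BS$. By \eqref{eqn:tame}, it follows that $\hs{BRE_r^\perp}\prec\delta_rb_r\norm{t_+}_2$. Dividing by the weights, and arguing symmetrically for $R_{21}$, we obtain
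\begin{align}
\label{eqn:small_blocks}
\hs{s_-^{-1}R_{11}t_-^{-1}}\prec\delta_r^2,\qquad\hs{s_-^{-1}R_{12}}\prec\delta_r\norm{t_+}_2,\qquad\hs{R_{21}t_-^{-1}}\prec\delta_r\norm{s_+}_2.
\end{align}
In particular, $(\hat X_r)_{11}$ is invertible for large $r$. As $\hat X_r$ has rank $r$, its lower right block is
\begin{align*}
(\hat X_r)_{22}=\left(s_+W_{21}-R_{21}t_-^{-1}\right)\left(W_{11}-s_-^{-1}R_{11}t_-^{-1}\right)^{-1}\left(W_{12}t_+-s_-^{-1}R_{12}\right).
\end{align*}
By \eqref{eqn:tame}, \eqref{eqn:small_blocks} and a Neumann series for the middle factor, $\hs{(\hat X_r)_{22}-Y_r}\prec\delta_r\varepsilon_r$.
\end{proof}

The matrices $W_{[r]}$ are nested and hence dependent. The next lemma shows that they are nevertheless nearly singular as often as the tail $\lambda^{-d}$ suggests.

\begin{lemma}
\label{lemma:pivots}
For $r\geq2$ we have $\Prob(\norm{W_{[r]}^{-1}}\geq\sqrt r/K)\geq1/K$. If $\sum_r\rho_r^d=\infty$, then $\limsup_r\varepsilon_r\norm{W_{[r]}^{-1}}=\infty$ almost surely.
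\end{lemma}

\begin{proof}
Let $A$ consist of the first $r-1$ rows of $W_{[r]}$, let $w$ be the last row, and let $v=v(A)$ be a unit vector spanning $\ker A$. Put $h_r\coloneqq wA^\dagger$ and $g_r\coloneqq wv$. Then $w=h_rA+g_rv^*$, so $(-h_r,1)W_{[r]}=g_rv^*$ and
\begin{align}
\label{eqn:inverse_lower}
\norm{W_{[r]}^{-1}}\geq\norm{h_r}/\abs{g_r}.
\end{align}
Let $\mathcal G_r$ be the $\sigma$-algebra generated by $h_{r+1}$ and the first $r$ rows of $W$. These $\sigma$-algebras increase with $r$. Since $g_r$ and $h_r$ depend on orthogonal components of $w$, the variable $g_r$ is standard Gaussian and independent of $\mathcal G_{r-1}$.

The law of $\norm{h_r}^2$ is that of $\xi^*(AA^*)^{-1}\xi$, with $\xi\in\F^{r-1}$ standard Gaussian and independent of $A$. By unitary invariance, it is also that of $\norm{\xi}^2((AA^*)^{-1})_{11}$. The reciprocal of $((AA^*)^{-1})_{11}$ is the squared distance from the first row of $A$ to the span of the other rows, a subspace of codimension two. Its law therefore does not depend on $r$. Hence the events $\Omega_r^\theta\coloneqq\{\norm{h_r}\geq\theta\sqrt r\}$ satisfy
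\begin{align*}
q(\theta)\coloneqq\sup_{r\geq2}\left(1-\Prob(\Omega_r^\theta)\right)\to0\qquad\text{as }\theta\to0.
\end{align*}
The first claim follows from this and \eqref{eqn:inverse_lower}.

For the second claim, let $a_r\coloneqq\min(1,\rho_r)^d$, so that $\sum_ra_r=\infty$. The series $\sum_ra_r1_{\Omega_r^\theta}$ diverges with probability at least $1-q(\theta)$. Indeed, otherwise it would be bounded on an event $\Omega$ with $\Prob(\Omega)>q(\theta)$, while its integral over $\Omega$ is at least $(\Prob(\Omega)-q(\theta))\sum_ra_r=\infty$. Now fix $L>0$. The event $\Omega_r^\theta\cap\{\abs{g_r}\leq\theta\rho_r/L\}$ belongs to $\mathcal G_r$. Its conditional probability given $\mathcal G_{r-1}$ is at least $a_r1_{\Omega_r^\theta}$ times a positive constant that depends only on $\theta$ and $L$. By L\'evy's conditional Borel--Cantelli lemma \cite[Section 12.15]{williams}, it occurs infinitely often with probability at least $1-q(\theta)$. On this event, $\varepsilon_r\norm{W_{[r]}^{-1}}\geq L$ by \eqref{eqn:inverse_lower}. Let $\theta\to0$ and then $L\to\infty$.
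\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (iii)]
Let $\mathcal F_r$ be generated by $W_{[r]}$. Applying Lemma~\ref{lemma:pz} first with respect to $W_{21}$ and then with respect to $W_{12}$ gives
\begin{align}
\label{eqn:Y_lower}
\Prob\left(\hs{Y_r}\geq\tfrac14\varepsilon_r\norm{W_{[r]}^{-1}}\ \middle|\ \mathcal F_r\right)\geq p_0\coloneqq(3/16)^2.
\end{align}
With Lemma~\ref{lemma:pivots}, this yields $\Prob(\hs{Y_r}\geq\rho_r/K)\geq1/K$. Moreover,
\begin{align*}
\hs{X-\hat X_r}\geq\hs{Y_r}-\hs{(\hat X_r)_{22}-Y_r}-\hs{X_{22}}.
\end{align*}
The last two terms are $o(\rho_r)$ in probability, by Lemma~\ref{lemma:skeleton} and because $\Ex\hs{X_{22}}^2=\rho_r^2/r$. This proves the first assertion.

Now let $\sum_r\rho_r^d=\infty$ and $L>0$. For $j\in\N$, the first $r\geq j$ with $\varepsilon_r\norm{W_{[r]}^{-1}}\geq4L$ is a stopping time for $(\mathcal F_r)_r$, and it is almost surely finite by Lemma~\ref{lemma:pivots}. Splitting according to its value and using \eqref{eqn:Y_lower}, we get
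\begin{align*}
\Prob\left(\hs{Y_r}\geq L\text{ for some }r\geq j\mid\mathcal F_k\right)\geq p_0\qquad\text{for }j\geq k.
\end{align*}
Letting $j\to\infty$, the event that $\hs{Y_r}\geq L$ infinitely often has conditional probability at least $p_0$ given any $\mathcal F_k$. By L\'evy's zero-one law \cite[Section 14.2]{williams}, this event has probability one. Thus $\limsup_r\hs{Y_r}=\infty$ almost surely, and Lemma~\ref{lemma:skeleton} completes the proof.
\end{proof}

\begin{remark}[The common ordering is needed]
This section uses monotonicity only through the facts that $b$ and $c$ are nonincreasing and that $\delta_r$ decays faster than every power. Given $s$ and $t$, permute the basis so that infinitely many indices $k$ move to positions beyond $1+(k/(s_kt_k))^2$. In the new order, $\limsup_r\rho_r=\infty$. Weights that decrease fast enough in this order then give almost sure divergence. Hence no decay of $s$ and $t$ ensures convergence for all diagonal weights.
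\end{remark}

\section{Applications in reduced rank regression, Sobolev approximation and deblurring}
\label{sec:applications}

\begin{example}[Reduced rank regression]
Let $y$ be a square integrable random variable in an infinite-dimensional Hilbert space, with injective uncentred covariance $C_y$. Let $x=Xy+\zeta$, where $X\in L_2$ and the noise $\zeta$ is centred, square integrable and independent of $y$. For $B$ as in Setting~\ref{setting:deterministic}, the weighted risk $\Ex\norm{B(x-Ay)}^2$ equals $\hs{B(X-A)C_y^{1/2}}^2$ up to an additive constant. The operator $C_y^{1/2}$ is compact and so does not have closed range. By Corollary~\ref{cor:source}, the optimal rank-$r$ regression operators converge to $X$ for every $X$ if and only if $B$ has closed range. This is the hypothesis placed on the corresponding weight in \cite[Section 6]{carere}. It is thus also the exact condition for these operators to recover every $X$ in the limit.
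\end{example}

\begin{example}[The SVD in spaces of mixed smoothness]
Let $B=C=(I-\partial^2)^{-1/2}$ on the square integrable functions on the circle, and identify a function on the two-dimensional torus with its integral operator $M$. The tensor product Sobolev space $H^p\otimes H^q$ consists of the operators $B^pZC^q$ with $Z\in L_2$. Let $p,q\geq1$. By Corollary~\ref{cor:source} with $\mu=p-1$ and $\nu=q-1$, the $L^2$-SVD of every function in $H^p\otimes H^q$ converges in $H^1\otimes H^1$ if and only if
\begin{align*}
1/p+1/q\leq1.
\end{align*}
Otherwise its partial sums are generically unbounded in $H^1\otimes H^1$. For the isotropic space $H^1$, in contrast, no additional smoothness is needed, cf.\ \cite[Section 4]{ali}.
\end{example}

\begin{example}[Deblurring a Brownian sheet]
Let $X$ be the integral operator whose kernel is a Brownian sheet on $[0,1]^2$. In the basis $\sqrt2\sin((i-\frac12)\pi x)$ we have $X=sWt$ with $s_i=t_i=((i-\frac12)\pi)^{-1}$. Let $B=C$ be the heat operator at time $\theta>0$, with a Dirichlet condition at $0$ and a Neumann condition at $1$. It is diagonal in the same basis, with $\beta_i=\exp(-\theta(i-\frac12)^2\pi^2)$, so the weights are steep. The kernel of $M$ is the sheet after diffusion for time $\theta$, and $\hat X_r$ is the initial state of rank $r$ that fits these exact data best. Here $\rho_r$ is of order $r^{-1/2}$. By Theorem~\ref{thm:main}, $\hat X_r\to X$ in probability at the exact rate $r^{-1/2}$, while $\limsup_r\hs{\hat X_r}=\infty$ almost surely.
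\end{example}

\section{Conclusion}
When neither weight has closed range, increasing the rank in \eqref{eqn:problem} need not bring the solution closer to the unconstrained one, even for exact data. For deterministic operators, Theorem~\ref{thm:source} separates the source conditions that give convergence from those under which divergence is generic and arbitrarily fast. For the Gaussian operators of Setting~\ref{setting:gaussian}, Theorem~\ref{thm:main} shows that the weights cost at most a factor $\sqrt r$ with a polynomial tail, and gives the exact conditions for convergence under all weights. Steep weights are extremal, whereas the factor disappears under the power law of Theorem~\ref{thm:main}(iv). For individual weights between these two regimes, such as geometrically decaying ones, our conditions are sufficient, and we have not determined whether they are necessary.

\appendix
\section{Elements from Gaussian analysis}
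\label{sec:appendix}

\begin{lemma}
\label{lemma:pz}
A centred Gaussian vector $\zeta$ in a separable Hilbert space satisfies $\Prob(\norm{\zeta}^2\geq\frac14\Ex\norm{\zeta}^2)\geq\frac3{16}$.
\end{lemma}

\begin{proof}
Diagonalising the covariance shows that $\Ex\norm{\zeta}^4\leq3(\Ex\norm{\zeta}^2)^2$. Now apply the Paley--Zygmund inequality.
\end{proof}

The next lemma uses the notation $a^{[l]}$ and $[a]_l$ of Section~\ref{subsec:error}.

\begin{lemma}
\label{lemma:gauss}
There is an absolute constant $\kappa\in\N$ with the following property. Let $W$ be a standard Gaussian array, let $a,a'\in\ell^2$ be nonnegative and nonincreasing, and let $1\leq l\leq l'$. With probability at least $1-Ke^{-l}$,
\begin{align}
\norm{a^{[l]}Wa'^{[l']}}&\leq K\left(a_l[a']_{l'}+[a]_la'_{l'}\right),\label{eqn:G1}\\
\hs{a^{[l]}Wa'^{[l']}}&\leq K[a]_l[a']_{l'},\label{eqn:G2}\\
\sigma_l(E_lWa^{[\kappa l]})&\geq[a]_{\kappa l}/2.\label{eqn:G3}
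\end{align}
The bounds \eqref{eqn:G1} and \eqref{eqn:G2} persist when the sequences on the left are replaced by entrywise smaller nonnegative ones, such as $a_{>l}$ and $a'_{>l'}$.
\end{lemma}

\begin{proof}
We use two results from \cite[Sections 5.2 and 8.7]{vershynin}. They extend to our situation by separating real and imaginary parts and by passing to the limit over finite blocks. Chevet's inequality gives $\Ex\norm{uWv}\leq K(\norm{u}\norm{v}_2+\norm{u}_2\norm{v})$ for diagonal $u,v\in\ell^2$. Gaussian concentration states that a nonnegative function $f$ of $W$, with Lipschitz constant $L$ for the Euclidean norm of the entries, satisfies
\begin{align*}
\Prob\left(\abs{f-(\Ex f^2)^{1/2}}>xL\right)\leq2e^{-x^2/K},
\end{align*}
and that the same holds with $\Ex f$ in place of $(\Ex f^2)^{1/2}$.

The left-hand sides of \eqref{eqn:G1} and \eqref{eqn:G2} have Lipschitz constant $a_la'_{l'}$, and the second has mean square $[a]_l^2[a']_{l'}^2$. Both bounds follow on taking $x=\sqrt{Kl}$ and using \eqref{eqn:clip}.

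For \eqref{eqn:G3} we may assume that $[a]_{\kappa l}=1$. For a unit vector $z\in\F^l$, the function $f_z\coloneqq\norm{z^*E_lWa^{[\kappa l]}}$ has mean square one and Lipschitz constant at most $(\kappa l)^{-1/2}$. The unit sphere of $\F^l$ has a $\frac14$-net with at most $9^{2l}$ points. If $\kappa$ is large enough, then $\frac78\leq f_z\leq\frac98$ on this net with probability at least $1-2e^{-l}$. On that event, $\sup_zf_z\leq\frac43\cdot\frac98=\frac32$ and $\inf_zf_z\geq\frac78-\frac14\cdot\frac32=\frac12$.

The last assertion holds because a smaller sequence is obtained by multiplying with a diagonal contraction.
\end{proof}

\end{document}
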